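\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\htr}{\hat\tau_r}
\newcommand{\hto}{\hat\tau_o}

\title{The Price of Thresholding When Combining Observational and Experimental Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimators of $K$ stratum effects that borrow from an observational study, but keep the experimental estimate in each stratum where the two sources differ by more than $\Delta$ standard errors. The sources are independent and normal with known variances, and the observational bias is unrestricted. No such estimator dominates the experimental one, however it shares information across strata. We then measure the failure, for strata of comparable weight. Fix $\Delta$, and require a fixed fraction $\gamma>0$ of the gain from pooling when there is no bias, with $\gamma$ below the largest attainable fraction. As $K\to\infty$, the least possible worst-case excess risk, in units of that gain, is
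\[
\left(\frac{\pi e+o(1)}{2K}\right)^{K/2}.
\]
The constant depends on neither $\Delta$ nor $\gamma$. For estimators that may only move toward the observational estimates, the answer is instead $e^{-\Theta(K)}$. For large $K$, dominance can be restored by waiving the threshold only when every stratum exceeds it.
\end{abstract}

\tableofcontents

\section{Introduction}

An observational database can be reliable for one subgroup and badly confounded for another. An analyst who also holds a randomized trial can see some of this by comparing the two sources stratum by stratum. Where they disagree sharply, the natural response is to set the observational estimate aside.

Shrinkage offers a different kind of protection. \citet{rosenman2020} construct estimators that move the experimental estimates toward the observational ones. Under a condition on the variances, these have lower risk than the experiment alone, whatever the bias. The authors close by proposing a thresholding extension, in which a stratum keeps its experimental estimate whenever the discrepancy exceeds some $\Delta$.

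This paper determines how far that extension can go. We allow every measurable estimator that obeys the threshold. In a stratum that passes, it may use the data from all strata in any way. It may, for instance, stop borrowing when many other strata fail.

We make three contributions, in a model with independent normal estimates and known variances.

First, the dominance guarantee cannot be kept (Theorem~\ref{thm:none}). This holds for every $K$ and all weights. It persists if the threshold grows as a fixed fraction, less than one, of the largest observed discrepancy.

Second, we find how nearly it can be kept. Fix $\Delta$, take strata of comparable weight, and ask for a fixed positive share of the benefit of pooling at zero bias, below the largest attainable share. Among estimators that only shrink, the least worst-case excess risk lies between two exponentials in $K$ (Theorem~\ref{thm:shrink}). Among all estimators it is $((\pi e+o(1))/2K)^{K/2}$ (Theorem~\ref{thm:main}). This is our main result. The lower bound uses a prior built from Gauss quadrature, and the matching estimator uses weighted polynomial approximation.

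Third, the difference between these rates has an exact consequence (Theorem~\ref{thm:waiver}). Suppose the threshold is waived only when all $K$ discrepancies exceed a fixed level $\Delta'\ge\Delta$. In the same setting and for large $K$, some estimator then dominates the experiment while keeping the required benefit. If $\Delta'$ is large enough, no estimator that only shrinks can do so.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:setup} sets out the model. Section~\ref{sec:est} gives the bounds and the estimators. Section~\ref{sec:sens} examines sensitivity to the form of the threshold, and Section~\ref{sec:conc} concludes. The two halves of the proof of Theorem~\ref{thm:main} are in the Appendix.

\section{Related Literature}\label{sec:lit}

\citet{green1991} adapted the shrinkage idea of \citet{stein1956} to a pair of unbiased and biased estimators. \citet{rosenman2020} developed it for stratified causal effects under weighted loss. Protection against a few outlying coordinates has a long history as well. The limited translation rules of \citet{efron1972} and the truncated estimator of \citet{stein1981} cap the adjustment made to such a coordinate. A thresholding estimator must set that adjustment to zero.

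Testing before pooling is common in data fusion; see \citet{yang2023}. Two negative results are closest to ours. \citet{wang2026} show that the usual chi-square pretest estimator has excess risk at some bias, for every critical value, and they also examine componentwise tests. \citet{maruyama2023} show, under mild conditions, that a spherically symmetric shrinkage estimator of a normal mean is not minimax if it equals the observation outside a ball. Theorem~\ref{thm:none} needs no particular form, symmetry or smoothness. It also covers estimators that keep borrowing in some strata while others are arbitrarily discrepant. We know of no earlier determination of the least excess risk over this class.

Trading performance at one point against worst-case risk goes back to \citet{hodges1952} and \citet{bickel1983}. \citet{armstrong2023} study this tradeoff when combining estimates of a scalar parameter.

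Several of our tools are classical. Theorem~\ref{thm:none} uses the method of \citet{blyth1951}, and the link between admissibility and Dirichlet integrals is due to \citet{brown1971}. The duality between moment-matching priors and polynomial approximation is familiar from functional estimation \citep{lepski1999,cai2011}. \citet{wu2010} use Gauss quadrature to approximate Gaussian mixtures. Our sharp upper bound relies on an approximation theorem of \citet{lubinsky1988}.

\section{Notation, Assumptions, and Set-Up}\label{sec:setup}

\subsection{Setup}

There are $K$ strata with effects $\tau=(\tau_1,\dots,\tau_K)$. The experiment yields $\htr$ and the observational study yields $\hto$, whose bias is $\xi$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\zeta$ for a standard normal variable.

\begin{assumption}[Normal Model]\label{ass:normal}
The vectors $\htr\sim\dnorm(\tau,\Sigma_r)$ and $\hto\sim\dnorm(\tau+\xi,\Sigma_o)$ are independent. The covariance matrices are known and diagonal, with positive entries $\sigma_{rk}^2$ and $\sigma_{ok}^2$. Both $\tau$ and $\xi$ range over $\real^K$.
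\end{assumption}

Let $s_k^2=\sigma_{rk}^2+\sigma_{ok}^2$. The standardized discrepancy and the precision-weighted pooled estimate are
\[
Z_k=\frac{\hat\tau_{rk}-\hat\tau_{ok}}{s_k},\qquad V_k=\hat\tau_{rk}-\frac{\sigma_{rk}^2}{s_k}Z_k .
\]
Then $Z\sim\dnorm(\mu,I)$ with $\mu_k=-\xi_k/s_k$, and $V$ is independent of $Z$. Writing $\nu=EV$, the pair $(\mu,\nu)$ is a reparametrization of $(\tau,\xi)$. Every estimator can be written as
\begin{equation}\label{eq:form}
\kappa_k=\hat\tau_{rk}-\frac{\sigma_{rk}^2}{s_k}\,g_k(Z,V).
\end{equation}
The choice $g_k=0$ gives the experimental estimate, and $g_k=Z_k$ gives the pooled one.

Fix $\Delta>0$. We call $\kappa$ a \emph{thresholding estimator} if $g_k=0$ whenever $|Z_k|>\Delta$. We say it \emph{only shrinks} if $Z_kg_k\ge0$ for all $k$, so that no estimate is pushed away from $\hat\tau_{ok}$.

\subsection{Assumptions and Loss Function}

As in \citet{rosenman2020}, the loss is $K^{-1}\sum_kd_k(\kappa_k-\tau_k)^2$ with $d_k>0$, and $R$ denotes risk. When $\xi=0$, pooling lowers the risk by $W=K^{-1}\sum_kd_k\sigma_{rk}^4/s_k^2$. The share of stratum $k$ in this reduction is
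\[
a_k=\frac{d_k\sigma_{rk}^4}{KWs_k^2},\qquad \sum_ka_k=1 .
\]
We write $|x|_a^2=\sum_ka_kx_k^2$, and $|x|$ for the Euclidean norm. The next assumption is needed only for our large-$K$ constructions.

\begin{assumption}[Comparable Weights]\label{ass:weights}
There is a constant $\rho$, not depending on $K$, with $\max_ka_k\le\rho\min_ka_k$.
\end{assumption}

The \emph{gain} of $\kappa$ is $G(\mu,\nu)=(R(\htr)-R(\kappa))/W$. Its \emph{benefit} is $\inf_\nu G(0,\nu)$, the gain it guarantees when there is no bias. Its \emph{harm} is $\sup_{\mu,\nu}(-G(\mu,\nu))$. Our object of study is
\[
\varepsilon_K=\inf\{\text{harm of }\kappa:\ \kappa\text{ is a thresholding estimator with benefit at least }\gamma\}.
\]
Let $\varepsilon_K^S$ be the same infimum over thresholding estimators that only shrink. In asymptotic statements, $\Delta$, $\gamma$ and $\rho$ are fixed and implied constants may depend on them.

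\section{Thresholding Estimators}\label{sec:est}

\subsection{Preliminaries}

If $g$ depends on $Z$ alone, the gain is
\begin{equation}\label{eq:gain}
G_g(\mu)=\sum_ka_kE_\mu\big[2(Z_k-\mu_k)g_k(Z)-g_k(Z)^2\big].
\end{equation}
A standard averaging argument reduces the general case to this one.

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{ass:normal}, let \eqref{eq:form} have finite harm and let $\eta>0$. There is a function $\tilde g(z)$ with $G_{\tilde g}(\mu)\ge\inf_\nu G(\mu,\nu)-\eta$ for all $\mu$. It inherits any constraint that $g_k$ vanish, or have a given sign, on a given set of values of $z$.
\end{lemma}

\begin{proof}
Since $\hat\tau_{rk}-\tau_k=(V_k-\nu_k)+(\sigma_{rk}^2/s_k)(Z_k-\mu_k)$, the gain is the right side of \eqref{eq:gain}, with $g_k(Z,V)$ in place of $g_k(Z)$, plus
\[
2\sum_ka_ks_k\sigma_{rk}^{-2}E[(V_k-\nu_k)g_k].
\]
The risk is bounded, so $E|g|^2$ is bounded uniformly in $(\mu,\nu)$. Draw $\nu\sim\dnorm(0,L^2I)$. Then $V$ is independent of $Z$, its law is free of $\mu$, and $E(V-\nu\mid V)\to0$ in mean square as $L\to\infty$. By the Cauchy--Schwarz inequality, the average of the extra term tends to zero uniformly in $\mu$. For large $L$, put $\tilde g(z)=Eg(z,V)$, with value zero on the null set where this is undefined. Jensen's inequality gives the claim.
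\end{proof}

At $\mu=0$, the integrand in \eqref{eq:gain} is $Z_k^2-(g_k-Z_k)^2$. Hence the largest benefit of a thresholding estimator with finite harm is
\[
\gamma_\Delta=E\big[\zeta^2\one\{|\zeta|\le\Delta\}\big],
\]
which is about $0.72$ for $\Delta=1.96$. It is attained by the test-then-pool rule $g_k=Z_k\one\{|Z_k|\le\Delta\}$. From now on, $0<\gamma<\gamma_\Delta$.

\subsection{Failure of Dominance}

Our first result does not need $\hto$ to be normal.

\begin{theorem}[No Thresholding Estimator Dominates]\label{thm:none}
Let $\htr\sim\dnorm(\tau,\Sigma_r)$. Let $\hto$ be independent of it, with a fixed law having a finite moment of order $K-1$. Define $Z$ using any positive constants $s_k$, and let $0\le c<1$. Suppose that
\[
\kappa_k=\hat\tau_{rk}\quad\text{whenever}\quad|Z_k|>\Delta+c\max_j|Z_j| .
\]
If $R(\kappa)\le R(\htr)$ for all $\tau\in\real^K$, then $\kappa=\htr$ almost surely.
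\end{theorem}

Under Assumption~\ref{ass:normal}, the theorem applies at each fixed value of $\tau+\xi$.

\begin{proof}
Rescale the coordinates so that $s_k=1$; the loss weights remain positive. Let $P$ be the law of $\hto$ and $h(x,y)=x-\kappa(x,y)$. Let $m(x)=\prod_km_k(x_k)$, where $m_k$ is the convolution of $\one_{[-L,L]}$ with the $\dnorm(0,\sigma_{rk}^2)$ density. Integrating the risk inequality over $\tau\in[-L,L]^K$ gives
\[
\sum_kd_k\iint h_k^2\,m\,dx\,dP\le-2\sum_kd_k\sigma_{rk}^2\iint h_k\,\partial_km\,dx\,dP .
\]
The integrals are finite because the risk is bounded. Now $h_k$ vanishes outside
\[
E_k=\{(x,y):|x_k-y_k|\le\Delta+c\|x-y\|_\infty\}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:blyth}
\sum_kd_k\iint h_k^2\,m\,dx\,dP\le4\sum_kd_k\sigma_{rk}^4\iint_{E_k}\frac{(\partial_km)^2}{m}\,dx\,dP .
\end{equation}

Put $t=(L-|x_k|)/\sigma_{rk}$. For large $L$ we have $m_k\ge\Phi(t)/2$ and $|m_k'|\le\phi(t)/\sigma_{rk}$. Therefore $(m_k')^2/m_k\le C(1+|t|)\phi(t)$.

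Choose $\beta>0$ with $1-2\beta>c(1+2\beta)$. The measure $(\partial_km)^2m^{-1}dx$ has total mass $O(L^{K-1})$. All but $o(1)$ of that mass lies in
\[
\{x:|x_k|\ge(1-\beta)L,\ \|x\|_\infty\le(1+\beta)L\}.
\]
If $x$ is in this set and $\|y\|_\infty\le\beta L$, then $(x,y)\notin E_k$ for large $L$. Also $P(\|y\|_\infty>\beta L)=o(L^{1-K})$. So the right side of \eqref{eq:blyth} tends to zero. Since $m\uparrow1$, we conclude that $h=0$ almost everywhere.
\end{proof}

In particular, test-then-pool has positive harm. That harm is the same for every $K$, because the rule treats the strata separately. Estimators that share information across strata can do far better.

\subsection{$\kappa_S$, Estimators That Only Shrink}

Our first estimator borrows within the threshold, and gradually switches off when the discrepancies as a whole look unlike pure noise. For later use we state its properties for a slightly penalized gain,
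\[
G_g^\eta(\mu)=\sum_ka_kE_\mu\big[2(Z_k-\mu_k)g_k-(1+\eta)g_k^2\big]\le G_g(\mu).
\]

\begin{lemma}\label{lem:base}
Suppose Assumption~\ref{ass:weights} holds. Let $0<\gamma<\gamma_\Delta$ and $\delta\in(0,1)$, and put
\[
\mathcal B=\{z:|z|^2\le(1+\delta)K,\ \|z\|_\infty\le\log K\}.
\]
There are constants $\eta,c>0$ such that, for large $K$, some thresholding rule $g^S(z)$ has $g_k^S$ between $0$ and $z_k$ and satisfies
\[
G^\eta_{g^S}(0)\ge\gamma,\qquad G^\eta_{g^S}(\mu)\ge-e^{-cK}P_\mu(Z\in\mathcal B)\quad\text{for all }\mu .
\]
\end{lemma}

\begin{proof}
Choose a smooth function $u$, supported in $(-\Delta,\Delta)$ and with $u(x)$ between $0$ and $x$, and choose $\eta>0$, so that $p=2u'-(1+\eta)u^2$ satisfies
\[
Ep(\zeta)=E\big[2\zeta u(\zeta)-(1+\eta)u(\zeta)^2\big]>\gamma .
\]
This is possible by approximating $x\one\{|x|\le\Delta\}$. Set
\[
\alpha=\tfrac12\min(\gamma,\delta),\qquad C_1=\max(\rho\|p'\|_\infty,2\Delta),\qquad t=\frac{\gamma}{4\Delta C_1},
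\]
and define
\begin{align*}
\Psi(z)&=\textstyle\sum_ka_kp(z_k),\\
S(z)&=\max\{0,\ \gamma-\Psi(z),\ |z|^2/K-1-\alpha\},\\
\chi(z)&=\one\{\|z\|_\infty\le\log K\}\,\big(e^{-tKS(z)}-e^{-tK\alpha}\big)_+,\\
g_k^S(z)&=u(z_k)\chi(z).
\end{align*}

Where $\chi>0$ we have $S<\alpha$, so $\Psi>\gamma/2$ and $z\in\mathcal B$. Once $\log K>\Delta$, the function $g_k^S$ is Lipschitz in $z_k$. On $\{|z_k|\le\Delta\}$ we have $K|\partial_kS|\le C_1$, and hence, almost everywhere,
\[
|\partial_k\chi|\le tC_1\big(\chi+e^{-tK\alpha}\big)\one_{\mathcal B}.
\]
Stein's identity, with $\chi^2\le\chi$ and $|u|\le\Delta$, now gives
\[
G^\eta_{g^S}(\mu)\ge E_\mu\Big[\chi\Psi-\frac\gamma2\big(\chi+e^{-tK\alpha}\big)\one_{\mathcal B}\Big]\ge-e^{-t\alpha K}P_\mu(Z\in\mathcal B).
\]

At $\mu=0$ we have $\Psi(Z)\to Ep(\zeta)>\gamma$ and $|Z|^2/K\to1$ in probability. Also $\|Z\|_\infty\le\log K$ with probability tending to one. So $\chi(Z)\to1$ in probability. The terms $Z_ku(Z_k)$ and $u(Z_k)^2$ are bounded, and therefore $G^\eta_{g^S}(0)\to Ep(\zeta)>\gamma$.
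\end{proof}

We write $\kappa_S$ for the resulting estimator. Each of its components lies between the experimental and the pooled estimate. No estimator that only shrinks can improve on the order of its exponent.

\begin{theorem}[Price of Thresholding for Shrinkage Estimators]\label{thm:shrink}
Under Assumption~\ref{ass:normal}, for $0<\gamma<\gamma_\Delta$ and every $K$,
\[
\varepsilon_K^S\ge\frac{\gamma^2}{4}\,e^{-(1+\Delta^2)K/2}.
\]
If Assumption~\ref{ass:weights} also holds, then $\varepsilon_K^S\le e^{-cK}$ for some $c>0$ and all large $K$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:base}. For the lower bound, Lemma~\ref{lem:reduce} lets us take $g=g(Z)$. Let $b=\sqrt{1+\Delta^2}$ and draw $\mu$ uniformly from $\{-b,b\}^K$. Then
\[
E(Z_k-\mu_k\mid Z)=Z_k-b\tanh(bZ_k).
\]
The inequality $\tanh x\ge x/\sqrt{1+x^2}$, for $x\ge0$, gives $b\tanh(b\Delta)\ge\Delta$. By concavity, $b\tanh(bz)\ge z$ on $[0,\Delta]$. Thus $g_k\,E(Z_k-\mu_k\mid Z)\le0$.

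The marginal density of $Z$ is $\prod_k\phi(z_k)e^{-b^2/2}\cosh(bz_k)$, which is at least $e^{-Kb^2/2}$ times its density at $\mu=0$. Hence
\begin{equation}\label{eq:corner}
2^{-K}\sum_{\mu\in\{-b,b\}^K}G_g(\mu)\le-e^{-Kb^2/2}E_0|g|_a^2 .
\end{equation}
Finally, $\gamma\le G_g(0)\le2(E_0|g|_a^2)^{1/2}$.
\end{proof}

\subsection{$\kappa_\star$, Unrestricted Estimators}

If the estimator may occasionally move away from $\hto$, the rate changes and we can identify its constant.

\begin{theorem}[Exact Price of Thresholding]\label{thm:main}
Under Assumptions~\ref{ass:normal} and~\ref{ass:weights}, for every fixed $\Delta>0$ and $0<\gamma<\gamma_\Delta$,
\[
\lim_{K\to\infty}K\,\varepsilon_K^{2/K}=\frac{\pi e}{2}.
\]
The lower bound, $\liminf K\varepsilon_K^{2/K}\ge\pi e/2$, does not need Assumption~\ref{ass:weights}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower} for the lower bound and Appendix~\ref{app:upper} for the upper bound.
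\end{proof}

The constant has an informal explanation. To earn its benefit, an estimator must act on typical unbiased data, which fill a volume of about $(2\pi e)^{K/2}$. Thresholding forces the excess risk to integrate to about that amount over $\mu$. The estimator can only spread this excess thinly. It can reach $|\mu_k|\approx\sqrt K$ in each coordinate and no further, because the variance cost of reaching further is too large. Dividing by the volume $(2\sqrt K)^K$ gives the theorem.

The estimator $\kappa_\star$ of Appendix~\ref{app:upper} carries out this spreading. It adds two rapidly oscillating corrections to each component of $\kappa_S$.

\subsection{Practical Considerations}

The lower bound of Theorem~\ref{thm:shrink} is explicit and holds for every $K$. The upper bounds and Theorem~\ref{thm:main} are asymptotic, and we make no claim about their accuracy with a handful of strata.

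The estimator $\kappa_S$ has a closed form. The corrections in $\kappa_\star$ are of theoretical interest: they are exponentially small, and they rely on exact normality and known variances. A central limit theorem would not carry risk differences of this size over to the randomization distribution.

\section{Sensitivity to the Threshold}\label{sec:sens}

\subsection{Thresholds Set by a Scale Statistic}

We need the elementary fact that an estimator of Stein's type still dominates when confined to a region closed under expansion.

\begin{lemma}\label{lem:cone}
Let $K\ge3$, and let $\mathcal C\subset\real^K$ be a Borel set with $t\mathcal C\subset\mathcal C$ for all $t\ge1$. Put
\[
\lambda(z)=\frac{(\min_ja_j)\,\one_{\mathcal C}(z)}{1+|z|^2},\qquad g_k^{\mathcal C}(z)=\frac{\lambda(z)z_k}{a_k}.
\]
Then $G_{g^{\mathcal C}}(\mu)\ge E_\mu\lambda(Z)$ for all $\mu$.
\end{lemma}

\begin{proof}
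Each ray from the origin meets $\mathcal C$ in a half-line or not at all. Integrate by parts along each ray. The boundary term is nonnegative, and
\[
\frac{d}{dr}\frac{r^K}{1+r^2}\ge(K-2)\frac{r^{K-1}}{1+r^2}.
\]
Hence $E_\mu[\lambda\,Z\cdot(Z-\mu)]\ge(K-2)E_\mu\lambda$. Since $|g^{\mathcal C}|_a^2\le\lambda$, the gain is at least $(2K-5)E_\mu\lambda$.
\end{proof}

Suppose the threshold is $c\,s(Z)$, where $\min_k|Z_k|\le s(Z)\le\max_k|Z_k|$. The median and the root mean square of the $|Z_k|$ are examples. For $c<1$, Theorem~\ref{thm:none} rules out dominance. For $c>1$ and $K\ge3$, take $\mathcal C=\{\max_k|z_k|\le c\min_k|z_k|\}$ in Lemma~\ref{lem:cone}. This gives a dominating estimator that obeys the threshold, although its benefit may be small.

\subsection{Waiving the Threshold When Every Stratum Fails}

The construction behind Theorem~\ref{thm:main} yields dominance together with nearly the full benefit. For $\Delta'\ge\Delta$, say that an estimator \emph{thresholds with waiver level $\Delta'$} if $g_k=0$ whenever $|Z_k|>\Delta$, except possibly on
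\[
\mathcal C=\{z:|z_j|>\Delta'\text{ for all }j\}.
\]

\begin{theorem}[Dominance With a Waiver]\label{thm:waiver}
Suppose Assumptions~\ref{ass:normal} and~\ref{ass:weights} hold. Fix $0<\gamma<\gamma_\Delta$ and $\Delta'\ge\Delta$, and let $b=\sqrt{1+\Delta^2}$. For all large $K$:
\begin{enumerate}
\item[(a)] some estimator that thresholds with waiver level $\Delta'$ has benefit at least $\gamma$, and has risk strictly below that of $\htr$ for every $(\tau,\xi)$;
\item[(b)] if $P(|\zeta+b|>\Delta')<e^{-b^2}$, then every such estimator that only shrinks and has benefit at least $\gamma$ has positive harm.
\end{enumerate}
\end{theorem}

\begin{proof}
Gains add for rules with disjoint supports.

(a) Let $g^\star$ be the rule of Appendix~\ref{app:upper} with $\delta=1/2$. It vanishes on $\mathcal C$ and has benefit at least $\gamma$. By \eqref{eq:envelope} below,
\[
G_{g^\star}(\mu)\ge-e^{O(K)}K^{-K/2}e^{-|\mu|/\sqrt K}.
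\]
Let $q_0=P(|\zeta|>\Delta')$. Then $P_\mu(Z\in\mathcal C)\ge q_0^K$ for every $\mu$. By Lemma~\ref{lem:cone} and the Cauchy--Schwarz inequality,
\[
G_{g^{\mathcal C}}(\mu)\ge\frac1{\rho K}\cdot\frac{q_0^{2K}}{1+K+|\mu|^2}.
\]
Now $\sup_\mu(1+K+|\mu|^2)e^{-|\mu|/\sqrt K}=O(K)$, and $K^{-K/2}$ is smaller than any exponential. So for large $K$ the gain of $g^\star+g^{\mathcal C}$ is positive at every $\mu$, and at least $\gamma$ at $\mu=0$.

(b) By Lemma~\ref{lem:reduce}, it suffices to bound the harm below, uniformly, for $g=g(Z)$ with benefit at least $3\gamma/4$. Let $q=P(|\zeta+b|>\Delta')$. At $\mu=0$ and at each $\mu\in\{-b,b\}^K$,
\[
G_{g\one_{\mathcal C}}(\mu)\le E_\mu\big[|Z-\mu|_a^2\one_{\mathcal C}\big]\le\sqrt3\,q^{K/2}.
\]
For large $K$, therefore, $g\one_{\mathcal C^c}$ has benefit at least $\gamma/2$. It is a thresholding rule that only shrinks. By \eqref{eq:corner}, the harm of $g$ is at least
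\[
\frac{\gamma^2}{16}e^{-Kb^2/2}-\sqrt3\,q^{K/2},
\]
which is positive for large $K$.
\end{proof}

\section{Conclusion}\label{sec:conc}

A fixed threshold on the stratum discrepancies is incompatible with the dominance guarantee that motivates shrinkage. In the normal model with many strata of comparable weight, however, the conflict is slight. An estimator can keep nearly all the benefit of test-then-pool while its worst-case excess risk is exponentially small. If it may move in either direction, the excess can be reduced to $((\pi e+o(1))/2K)^{K/2}$ and no further.

Some questions remain open. We have not found the exact exponent of $\varepsilon_K^S$. We have not settled the boundary case $c=1$ for thresholds set by a scale statistic. It would also be useful to know how much of the exponential rate survives when the variances are estimated.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}

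We build a prior whose marginal density is almost constant on $[-\Delta,\Delta]$. A thresholding estimator can gain almost nothing under it.

Let $x_j$ and $\omega_j>0$ be the nodes and weights of the $n$-point Gauss quadrature rule for $\dnorm(0,1)$. We use three standard facts.
\begin{itemize}
\item The rule is symmetric, and exact for polynomials of degree at most $2n-1$.
\item If $f$ is a polynomial with $f^{(2n)}\ge0$, then $\sum_j\omega_jf(x_j)\le Ef(\zeta)$. This holds because $f$ lies above its Hermite interpolant at the nodes.
\item The nodes satisfy $|x_j|\le2\sqrt n$. They are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$.
\end{itemize}
Define
\[
T(z)=\sum_j\omega_je^{x_jz},\qquad m(z)=e^{-z^2/2}T(z),\qquad \mathcal M=\int m=\sqrt{2\pi}\sum_j\omega_je^{x_j^2/2}.
\]
Then $m/\mathcal M$ is the marginal density of $Z_k$ when $\mu_k=x_j$ with probability proportional to $\omega_je^{x_j^2/2}$. Note that $\mathcal M>1$.

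\begin{lemma}\label{lem:quad}
As $n\to\infty$:
\begin{enumerate}
\item[(i)] $J:=\int_{-\Delta}^\Delta(m')^2/m\le n^{-2n}e^{O(n)}$;
\item[(ii)] $\mathcal M\le(4+o(1))\sqrt n$;
\item[(iii)] $0\le\log T(z)\le z^2/2$, and $E\log T(\zeta)\to1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_i=\sum_j\omega_jx_j^{2i}/E\zeta^{2i}$. Then $0\le r_i\le1$, with $r_i=1$ for $i<n$, and
\[
T(z)=\sum_{i\ge0}r_i\frac{(z^2/2)^i}{i!}.
\]
This gives (iii) by dominated convergence. It also shows that $m(z)=Er_Y$, where $Y$ is Poisson with mean $z^2/2$. Hence
\[
|m'(z)|=|z|\,|E(r_{Y+1}-r_Y)|\le|z|\,P(Y\ge n-1)\le|z|\frac{(z^2/2)^{n-1}}{(n-1)!}.
\]
Together with $m(z)\ge e^{-z^2/2}$, this gives (i).

For (ii), let $\ell=\lceil2n+n^{2/3}\rceil$. A Poisson variable with mean at most $2n$ is at most $\ell$ with probability $1-o(1)$, uniformly. Since $x_j^2/2\le2n$,
\[
(1-o(1))\sum_j\omega_je^{x_j^2/2}\le\sum_j\omega_j\sum_{i\le\ell}\frac{(x_j^2/2)^i}{i!}\le\sum_{i\le\ell}\binom{2i}{i}4^{-i}\sim2\sqrt{\ell/\pi}.
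\]
Multiplying by $\sqrt{2\pi}$ gives (ii).
\end{proof}

Fix $\delta\in(0,1)$ and take $n=\lceil(1+\delta)K/4\rceil$. By Lemma~\ref{lem:reduce}, it suffices to bound the harm of a thresholding rule $g(Z)$ with finite harm and $G_g(0)\ge\gamma/2$.

Draw the $\mu_k$ independently from the prior above. Let $f(z)=\prod_k(m(z_k)/\mathcal M)$ be the marginal density, and put $I=\int|g|_a^2f$. We have $E(Z_k-\mu_k\mid Z)=-m'(Z_k)/m(Z_k)$, and $g_k$ vanishes for $|z_k|>\Delta$. By the Cauchy--Schwarz inequality, the average gain is at most $2\sqrt{IJ}-I$. Thus
\begin{equation}\label{eq:IJ}
\text{harm}\ \ge\ I-2\sqrt{IJ}.
\end{equation}

To bound $I$ below, let $\mathcal A=\{z:\sum_k\log T(z_k)\ge K(1/2-\delta)\}$. By (iii) and Chebyshev's inequality, $P_0(\mathcal A)\to1$. Since $E_0|Z|_a^4\le3$,
\[
\frac\gamma2\le G_g(0)\le2\big(E_0[|g|_a^2\one_{\mathcal A}]\big)^{1/2}+\sqrt{3P_0(\mathcal A^c)}.
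\]
So $E_0[|g|_a^2\one_{\mathcal A}]\ge\gamma^2/64$ for large $K$. On $\mathcal A$, the ratio of $f$ to the density at $\mu=0$ is at least $(\sqrt{2\pi e}\,e^{-\delta}/\mathcal M)^K$. By (ii),
\[
I\ge\frac{\gamma^2}{64}\left(\frac{\sqrt{2\pi e}\,e^{-\delta}}{(2+o(1))\sqrt{(1+\delta)K}}\right)^K .
\]
By (i), $J\le K^{-(1+\delta)K/2}e^{O(K)}=o(I)$. So \eqref{eq:IJ} shows that the harm is at least $I/2$ for large $K$, uniformly in $g$ and in the weights. Therefore
\[
\liminf_{K\to\infty}K\varepsilon_K^{2/K}\ge\frac{\pi e}{2}\cdot\frac{e^{-2\delta}}{1+\delta}.
\]
Letting $\delta\downarrow0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:upper}

For a function $v$ of one or several variables, write $\bar v(\mu)=E_\mu v(Z)$. If $v$ is bounded, then
\[
E_\mu[(Z_k-\mu_k)v(Z)]=\partial_k\bar v(\mu).
\]
Lemma~\ref{lem:base} bounds the excess risk of $\kappa_S$ by $\bar\Omega_0$, where $\Omega_0=e^{-cK}\one_{\mathcal B}$. We spread $\Omega_0$ out one coordinate at a time.

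Two published results are used.
\begin{itemize}
\item \emph{Weighted approximation} (\citealp{lubinsky1988}; see also \citealp{totik1994}). If $f$ is continuous on $\real$ and vanishes outside $(-1,1)$, there are polynomials $P_n$ of degree at most $n$ such that $e^{-nt^2}P_n(t)\to f(t)$ uniformly on $\real$.
\item \emph{Cram\'er's inequality} for Hermite functions \citep[22.14.17]{abramowitz1964}. It implies $|\phi^{(j)}(\mu)|\le\sqrt{j!}\,e^{-\mu^2/4}$ for all $j$ and $\mu$.
\end{itemize}

Fix $\delta\in(0,1)$; implied constants may now depend on it. Choose a Lipschitz probability density $f$ that vanishes outside $(-\sqrt2,\sqrt2)$ and has $\sup f<(1+\delta)/\sqrt8$. Put $\theta(y)=f(y)+\epsilon e^{-|y|}$, with $\epsilon>0$ so small that
\[
1\le\int\theta\le1+\delta,\qquad\sup\theta\le\frac{1+\delta}{\sqrt8}.
\]
Then $\log\theta$ is Lipschitz, and $\theta(y)e^{|y|}$ lies between two positive constants. Let
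\[
\theta_n(x)=n^{-1/2}\theta(x/\sqrt n).
\]

\subsection{One Dimension}

The following lemma trades a unit of excess risk near $x$ for the flat profile $\theta_n$. It does so by acting only inside the threshold.

\begin{lemma}\label{lem:oneD}
For all large $n$ and all $|x|\le\sqrt n/4$, there is a function $\psi_x$ supported in $[-\Delta,\Delta]$ such that
\[
\phi(\mu-x)\le\bar\psi_x'(\mu)+(1+\delta)\,\bar\theta_n(\mu)\qquad\text{for all }\mu\in\real .
\]
The map $(x,z)\mapsto\psi_x(z)$ is measurable, and $|\psi_x|\le A_n$ with $A_n=n^{n/2}e^{O(n)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a flat combination of derivatives of $\phi$.} Write $y=\mu/\sqrt n$. Apply the approximation theorem with $t=\mu/\sqrt{2n}$. It gives polynomials $Q_n$ of degree at most $n$ with
\[
e^{-\mu^2/2}Q_n(\mu)-f(y)\to0\quad\text{uniformly in }\mu .
\]
For large $n$, therefore, $|Q_n|\le e^{n/2}$ on $|y|\le1$. Chebyshev's bound on the growth of polynomials then gives
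\begin{equation}\label{eq:cheb}
|Q_n(\mu)|\le e^{n/2}\max(1,2|y|)^n\qquad\text{for all }\mu .
\end{equation}
In particular, $e^{-\mu^2/2}|Q_n(\mu)|\le e^{-n|y|}$ for $|y|\ge4$. So the approximation error is $o(1)e^{-|y|}$, uniformly on $\real$.

Let $F$ be $e^{-\mu^2/2}Q_n(\mu)$ divided by its integral, which is $(1+o(1))\sqrt n$. Then
\[
\int F=1,\qquad|F|\le(1+o(1))\,\theta_n .
\]
Since $F/\phi$ is a polynomial of degree at most $n$, we can write $F=\sum_{j=0}^nq_j\phi^{(j)}$, with $q_0=1$. Orthogonality of the Hermite polynomials, \eqref{eq:cheb}, and $E\zeta^{2n}\le(2n)^n$ give
\[
\sum_jj!\,q_j^2=E\big[(F/\phi)(\zeta)^2\big]\le e^{O(n)}.
\]

\emph{Step 2: expanding the shifted density.} Let $H=\sum_{j=0}^n(-x)^j\phi^{(j)}/j!$. By Cram\'er's inequality, $j!\ge(j/e)^j$ and $x^2\le n/16$,
\[
|\phi(\mu-x)-H(\mu)|\le e^{-\mu^2/4}\sum_{j>n}\Big(\frac{ex^2}{j}\Big)^{j/2}\le2^{-n}e^{-\mu^2/4}=o(1)\,\theta_n(\mu).
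\]
The terms with $j=0$ cancel in $H-F$. Since $|x|^j/j!\le e^{x^2/2}/\sqrt{j!}$, we obtain
\[
H-F=\sum_{j=1}^nc_j\phi^{(j)},\qquad|c_j|\le\frac{e^{O(n)}}{\sqrt{j!}},
\]
where each $c_j$ is a polynomial in $x$.

\emph{Step 3: realizing the derivatives inside the threshold.} Fix $\beta\in(0,\Delta]$ with $e^{\beta^2/2}<1+\delta$. Let $B$ be the density of a sum of $n+1$ independent uniform variables on $[-h,h]$, where $h=\beta/(n+1)$. It is symmetric and supported in $[-\beta,\beta]$. The derivative of each uniform density is a signed measure of total variation $1/h$, so $|B^{(j-1)}|\le h^{-j}$ for $1\le j\le n$. Define
\[
\psi_x=e^{\beta^2/2}\sum_{j=1}^nc_jB^{(j-1)} .
\]
For $j\le n$ we have $n^j/\sqrt{j!}\le n^{n/2}e^{n/2}$, which gives the bound $A_n$. By construction,
\[
\bar\psi_x'=e^{\beta^2/2}\,(H-F)*B .
\]

Symmetry of $B$ gives $\phi\le e^{\beta^2/2}\,\phi*B$. Combining the three steps,
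\[
\phi(\cdot-x)-\bar\psi_x'\le e^{\beta^2/2}\big(\phi(\cdot-x)-H+F\big)*B\le\big(e^{\beta^2/2}+o(1)\big)\,\theta_n*B .
\]
Finally, $\log\theta_n$ has Lipschitz constant $O(n^{-1/2})$. So both $\theta_n*B$ and $\bar\theta_n$ equal $(1+o(1))\theta_n$ uniformly, and the result follows.
\end{proof}

\subsection{One Coordinate in $K$ Dimensions}

Write $z_{-k}$ for $z$ without its $k$th coordinate.

\begin{lemma}\label{lem:step}
Let $n$ be large enough for Lemma~\ref{lem:oneD}, and let $\Lambda>0$. Let $\Omega\ge0$ be bounded and integrable on $\real^K$, and put $M(z_{-k})=\int\Omega\,dz_k$. Suppose that
\begin{enumerate}
\item[(i)] $\Omega(z)\le\delta M(z_{-k})\theta_n(z_k)$ whenever $|z_k|>\sqrt n/4$;
\item[(ii)] $\Lambda A_n^2\sup M\le\delta\min_{|x|\le\Delta}\theta_n(x)$.
\end{enumerate}
Then there is a function $v$, vanishing for $|z_k|>\Delta$ and bounded by $A_n\sup M$, such that
\[
\partial_k\bar v-\Lambda\,\overline{v^2}\ \ge\ \bar\Omega-\overline{\Omega'},\qquad\text{where }\Omega'(z)=(1+3\delta)M(z_{-k})\theta_n(z_k).
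\]
\end{lemma}

\begin{proof}
Let
\[
v(z)=\int_{|x|\le\sqrt n/4}\Omega(x,z_{-k})\,\psi_x(z_k)\,dx,
\]
where $x$ occupies the $k$th position. Multiply the inequality of Lemma~\ref{lem:oneD} by $\Omega(x,z_{-k})$, integrate over $|x|\le\sqrt n/4$, and average over $Z_{-k}$. This gives
\[
\overline{\Omega\,\one\{|z_k|\le\sqrt n/4\}}\le\partial_k\bar v+(1+\delta)\,\overline{M\theta_n}.
\]
By (i), the rest of $\Omega$ is at most $\delta M\theta_n$. We also have $|v|\le A_nM\one\{|z_k|\le\Delta\}$, so (ii) gives $\Lambda v^2\le\delta M\theta_n$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Construction of $\kappa_\star$}

Pick $\gamma'\in(\gamma,\gamma_\Delta)$. Lemma~\ref{lem:base}, applied with $\gamma'$ and $\delta$, supplies $g^S$, $\eta$ and $c$. Let
\[
\Omega_0=e^{-cK}\one_{\mathcal B},\qquad\Lambda=\frac{1+1/\eta}{2\min_ka_k}=O(K).
\]
Bounding $\one_{\mathcal B}$ by $\exp\{K/2-|z|^2/(2+2\delta)\}$ gives
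\[
\int\Omega_0\le(2\pi e(1+\delta))^{K/2}.
\]

We apply Lemma~\ref{lem:step} $2K$ times, each time replacing $\Omega$ by $\Omega'$. This produces $\Omega_1,\dots,\Omega_{2K}$. The first pass makes $\Omega$ small enough that the second pass can afford polynomials of degree nearly $K/2$. Throughout, $K$ is large.

\emph{First pass.} Treat $k=1,\dots,K$ in turn, with $n_1=\lfloor K/\log^2K\rfloor$. Call the resulting functions $v_k^{(1)}$.

When coordinate $k$ is treated, the current $\Omega$ vanishes for $|z_k|>\log K$. Since $\log K\le\sqrt{n_1}/4$, condition (i) holds. Each step multiplies $\sup\Omega$ by at most $2(1+3\delta)(\log K)\sup\theta_{n_1}$, which is less than one. Thus $\sup M\le2e^{-cK}\log K$ at every step. Since $A_{n_1}^2=e^{o(K)}$, condition (ii) holds as well. The pass ends with
\[
\Omega_K(z)=(1+3\delta)^K\Big(\int\Omega_0\Big)\prod_k\theta_{n_1}(z_k).
\]

\emph{Second pass.} Treat $k=1,\dots,K$ again, with $n_2=\lfloor(1-\delta)K/2\rfloor$. Call the resulting functions $v_k^{(2)}$.

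When coordinate $k$ is treated, the current $\Omega$ is a product whose $k$th factor is $\theta_{n_1}$. Put $r=\sqrt{n_2/n_1}$, which tends to infinity. For $|x|>\sqrt{n_2}/4$,
\[
\frac{\theta_{n_1}(x)}{\theta_{n_2}(x)}\le Cr\,e^{-(r-1)/4}\le\delta .
\]
Since $\int\theta_{n_1}\ge1$, condition (i) holds. At every step,
\[
\sup M\le e^{O(K)}n_1^{-(K-1)/2}=K^{-K/2+o(K)},\qquad A_{n_2}^2\le K^{(1-\delta)K/2}e^{O(K)},
\]
so condition (ii) holds. The pass ends with
\begin{equation}\label{eq:final}
\Omega_{2K}(z)\le C_\delta^K\prod_k\theta_{n_2}(z_k),\qquad C_\delta=(1+3\delta)^2(1+\delta)^{3/2}\sqrt{2\pi e}.
\end{equation}

\emph{The estimator.} Let $\kappa_\star$ be given by \eqref{eq:form} with
\[
g_k^\star=g_k^S+\frac{v_k^{(1)}+v_k^{(2)}}{2a_k}.
\]
This is a thresholding rule. The bounds on $A_n\sup M$ show that its two corrections are exponentially small in $K$, uniformly in $z$. By the choice of $\Lambda$,
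\[
a_k(g_k^\star)^2\le(1+\eta)a_k(g_k^S)^2+\Lambda\big(v_k^{(1)}\big)^2+\Lambda\big(v_k^{(2)}\big)^2 .
\]
Insert this into \eqref{eq:gain}. The $2K$ inequalities from Lemma~\ref{lem:step} telescope, and give
\[
G_{g^\star}\ \ge\ G^\eta_{g^S}+\bar\Omega_0-\bar\Omega_{2K}.
\]

By Lemma~\ref{lem:base}, $G^\eta_{g^S}+\bar\Omega_0\ge0$ everywhere. So the harm is at most $\sup\Omega_{2K}$, which tends to zero by \eqref{eq:final}. The benefit is at least $\gamma'-\sup\Omega_{2K}$, which exceeds $\gamma$ for large $K$. Since $\bar\theta_{n_2}(x)\le CK^{-1/2}e^{-|x|/\sqrt K}$, we also obtain the bound used in Theorem~\ref{thm:waiver}:
\begin{equation}\label{eq:envelope}
G_{g^\star}(\mu)\ge-e^{O(K)}K^{-K/2}e^{-|\mu|/\sqrt K}.
\end{equation}

Finally, $\sup\theta_{n_2}\le(1+\delta)/\sqrt{8n_2}$ and $8n_2\sim4(1-\delta)K$. Hence \eqref{eq:final} gives
\[
\limsup_{K\to\infty}K\varepsilon_K^{2/K}\le\frac{C_\delta^2(1+\delta)^2}{4(1-\delta)} .
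\]
As $\delta\downarrow0$, the right side tends to $2\pi e/4=\pi e/2$. Together with Appendix~\ref{app:lower}, this proves Theorem~\ref{thm:main}. \qed

\end{document}
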